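\documentclass[a4paper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\bary}{Bary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{{\boldsymbol{\lambda}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{precise}{Proposition 1 (precise form)}

\begin{document}

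\title{Sharp Limits for Geometric Sparse Coding\\ in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric sparse coding represents a probability distribution as a Wasserstein barycenter of dictionary atoms and penalizes, with a weight $\rho$, the use of atoms far from the data. The regularizer interpolates between Wasserstein dictionary learning and Wasserstein $K$-means. In linear spaces it leads to a convex coding problem with sparse near-optimal solutions. We determine how much of this survives in Wasserstein space. The $K$-means code, which uses only the nearest atom, is always within a factor $1+1/\rho$ of optimal. We prove that in every fixed dimension $d\ge2$ it is NP-hard to achieve any smaller constant factor, whether the dictionary is given or learned, although barycenters themselves can be computed in polynomial time. For every $k$, the same factor is the exact worst-case price of using only $k$ atoms; on the line that price is $1+1/(k\rho)$. In contrast, when the atoms have densities bounded above and below on a convex body, the regularizer does control sparsity: every barycenter lies within squared distance $C\Reg/\sqrt{k}$ of a barycenter of $k$ atoms, where $\Reg$ is the value of the regularizer. This yields sparse $(1+\eps)$-optimal codes for arbitrary data, and an approximation scheme that finds them.
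\end{abstract}

\section{Introduction}

Sparse coding seeks to explain a signal by a few elements of a large dictionary. Its usefulness in linear spaces rests on two facts: good coefficients can be computed, and a small penalty guarantees that few of them are needed. Consider a point $y$ and atoms $d_1,\dots,d_m$ in a Hilbert space, and the locality regularized objective of \citet{tankala},
\[
\Big\|y-\sum_{j}\lambda_jd_j\Big\|^2+\rho\sum_j\lambda_j\|y-d_j\|^2,
\]
where $\lam$ is a probability vector. Minimizing it is a convex quadratic program. Moreover, if $\hat\lam$ is the empirical distribution of $k$ independent draws from $\lam$, then Maurey's variance computation \citep{pisier} gives
\begin{equation}\label{eq:maurey}
\E\Big\|y-\sum_j\hat\lambda_jd_j\Big\|^2\le\Big\|y-\sum_j\lambda_jd_j\Big\|^2+\frac1k\sum_j\lambda_j\|y-d_j\|^2 .
\end{equation}
Keeping only $k$ atoms therefore costs at most $1/k$ times the regularizer.

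Images, documents and spectra are often better modeled as probability distributions. For such data, \citet{bonneel} replaced convex combinations by Wasserstein barycenters, and \citet{schmitz} learned the atoms as well, in what is called \emph{Wasserstein dictionary learning (WDL)}. \citet{mueller} carried the locality penalty over to this setting as the \emph{geometric sparse regularizer}. They showed that it links WDL to Wasserstein $K$-means and observed that it produces sparse codes. They also raised the possibility that it permits faster algorithms, by analogy with matching pursuit \citep{mallat}, or even a closed-form solution.

This leaves two basic questions about the model. Can its objective be optimized any better than by assigning each data point to its nearest atom? Does the regularizer guarantee that a few atoms suffice, as in \eqref{eq:maurey}? This paper answers both.

\textbf{Summary of Contributions:} For general dictionaries both answers are negative, already in the plane, and we find the sharp constant. The nearest atom achieves the approximation factor $1+1/\rho$. No smaller constant can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thm:hard}), nor by codes with any fixed number of atoms (Theorem \ref{thm:dense}). Learning the dictionary changes neither threshold (Theorem \ref{thm:learn}). For dictionaries with two-sided density bounds, both answers are positive (Theorem \ref{thm:sparse} and Corollary \ref{cor:alg}). The main tool there is a stability inequality for barycenters whose error scales with the regularizer. The table summarizes the results for a fixed dictionary.

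\begin{center}\small
\begin{tabular}{lcc}
\hline
Atoms & Price of using $k$ atoms & Best polynomial-time factor\\
\hline
arbitrary, $d=1$ (linear case) & $1+1/(k\rho)$ & $1$\\
arbitrary, $d\ge2$ & $1+1/\rho$ & $1+1/\rho$ if $\mathrm P\ne\mathrm{NP}$\\
two-sided density bounds & $\le(1+C\rho^{-1/2}k^{-1/4})^2$ & $1+\eps$ (as in Corollary \ref{cor:alg})\\
\hline
\end{tabular}
\end{center}

\textbf{Notations and Preliminaries:} We write $\Delta^m$ for the set of probability vectors in $\R^m$, which we call \emph{codes}, and $\|\lam\|_0$ for the number of nonzero entries of $\lam$. The Euclidean norm is $|\cdot|$. The probability measures on $\Omega\subset\R^d$ with finite second moment form the set $\Pb(\Omega)$. A \emph{histogram} is a probability density on $[-1,1]^d$ that is constant on each cell of a regular grid; it is \emph{positive} if it vanishes on no cell. Inputs to algorithms are finitely supported measures or histograms, listed point by point or cell by cell with rational entries.

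\section{Background and Related Work}

\textbf{Optimal Transport:} For $\mu,\nu\in\Pb(\R^d)$, let $W_2^2(\mu,\nu)$ be the minimum of $\E|X-Y|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$ \citep{villani}. Given a dictionary $\D=\{\D_j\}_{j=1}^m\subset\Pb(\R^d)$ and $\lam\in\Delta^m$, put
\[
V_\lam(\nu):=\sum_{j=1}^m\lambda_jW_2^2(\D_j,\nu).
\]
A minimizer of $V_\lam$ is a \emph{barycenter} and is denoted $\bary(\D,\lam)$. It exists, and it is unique if the atoms have densities \citep{agueh}. When it is not unique, our results hold for every way of selecting it. We call $\nu$ a \emph{$\tau$-approximate barycenter} if $V_\lam(\nu)\le\min V_\lam+\tau$. On the line, quantile functions embed $W_2$ isometrically in $L^2(0,1)$ and turn barycenters into convex combinations.

\textbf{Barycentric Coding:} \citet{bonneel} fit barycentric weights by nonconvex local optimization. \citet{do} introduced best $k$-term barycentric approximation and proposed numerical methods for it. \citet{werenski} recover the weights of a measure that is exactly a barycenter by a quadratic program. Building on this, \citet[Proposition 1]{mueller} showed that minimizing the regularizer subject to \emph{exact} reconstruction is a linear program under their regularity assumptions A1--A3. Positive histograms satisfy those assumptions. In Euclidean space the sparsity of locality regularized codes is explained by Delaunay triangulations \citep{mueller24}. \citet{mallery} avoid the nonlinear problem by embedding the measures in a Hilbert space.

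\textbf{Complexity:} For given weights, barycenters of finitely supported measures are NP-hard to compute when the dimension is part of the input \citep{alt22}, but are computable in polynomial time in fixed dimension \citep{alt21}. The hardness proved here comes instead from the choice of weights. It also differs from that of \citet{borgwardt}, for whom ``sparse'' means that the barycenter has few support points. Our reduction passes through the problem of satisfying many linear inequalities, whose inapproximability is well studied \citep{amaldi,guruswami,feldman}.

\textbf{Stability of Barycenters:} The closest results to Theorem \ref{thm:sparse} concern barycenters of $k$ sampled measures. \citet{legouic} obtain the Hilbert space rate, assuming that the optimal maps from the barycenter are bi-Lipschitz with upper and lower constants differing by less than one. Under two-sided density bounds, \citet[Theorem 1.7]{cdm} bound the expected $W_2$ error by $Ck^{-1/30}$. An additive bound of this kind, whatever its exponent, is uninformative when the atoms in use are very close to the data, which is the regime the regularizer promotes. Our bound is $C\sqrt{\Reg}\,k^{-1/4}$.

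\section{Limits and Guarantees for Geometric Sparse Regularization}

For a data point $\mu$, the geometric sparse regularizer is $\Reg(\D,\lam,\mu):=V_\lam(\mu)$. The \emph{coding problem} is to minimize
\begin{equation}\label{eq:code}
\F_\rho(\D,\lam,\mu):=W_2^2(\bary(\D,\lam),\mu)+\rho\,\Reg(\D,\lam,\mu)
\end{equation}
over $\lam\in\Delta^m$. Given data $\{\mu_i\}$ and a dictionary size $m$, the \emph{learning problem} of \citet{mueller} is
\begin{equation}\label{eq:learn}
\inf_{\D\in\Pb(\R^d)^m}\ \sum_i\ \inf_{\lam_i\in\Delta^m}\F_\rho(\D,\lam_i,\mu_i).
\end{equation}

\textbf{The $K$-means Baseline:} Let $\kappa:=\min_jW_2^2(\D_j,\mu)$. Every code has $\Reg\ge\kappa$, and the code supported on a nearest atom has $\F_\rho=(1+\rho)\kappa$. Hence
\begin{equation}\label{eq:sandwich}
\rho\kappa\le\inf_{\lam}\F_\rho(\D,\lam,\mu)\le(1+\rho)\kappa .
\end{equation}
So the nearest atom solves the coding problem within a factor $1+1/\rho$. Summing over the data, an optimal Wasserstein $K$-means solution does the same for \eqref{eq:learn}.

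\textbf{Barycenters Count Linear Inequalities:} Our negative results all come from one construction. For $\A\in\mathbb Z^{N\times n}$ and $\w\in\Delta^n$, define
\[
p_+(\w):=\frac1N\#\{i:(\A\w)_i\ge1\},\qquad p(\w):=\frac1N\#\{i:(\A\w)_i>-1\}.
\]
These are a strict and a lenient count of the inequalities $(\A\w)_i>0$ that $\w$ satisfies. The precise form of the next statement, and its proof, are in Appendix \ref{app:gadget}.

\begin{proposition}\label{prop:gadget}
For every $\A$ there are atoms $\D_0,\dots,\D_n$ and a target $\mu$ in the plane such that the following hold up to arbitrarily small additive errors. Every atom is at squared distance $1/2$ from $\mu$. Every code $(1-t,t\w)$ has squared reconstruction error at least $(1-p(\w)^2)/2$. If $t=1/2$, this error is at most $1-p_+(\w)$.
\end{proposition}

The atom $\D_0$ is vertical. The others are almost horizontal, and the columns of $\A$ are stored in their tiny vertical offsets. An optimal coupling first aligns the horizontal atoms, so that their offsets average to a multiple of $\A\w$. The sign of each average then decides whether that piece of mass is matched with the top or the bottom of $\D_0$. This builds on the familiar instability of transport between two perpendicular pairs of points; see \citet[Figure 1]{cdm}.

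\textbf{Hardness of Coding for a Fixed Dictionary:} Our first theorem says that it is hard to tell whether interpolation reconstructs a data point almost perfectly or is no better than a single atom. It is proved in Appendix \ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix $d\ge2$ and $\eps\in(0,1/4)$. Given $\D$ and $\mu$ on $[-1,1]^d$ with $|W_2^2(\D_j,\mu)-\frac12|\le\eps$ for all $j$, it is NP-hard to distinguish between
\begin{enumerate}
\item[(i)] $W_2^2(\bary(\D,\lam),\mu)\le\eps$ for some $\lam$, and
\item[(ii)] $W_2^2(\bary(\D,\lam),\mu)\ge\frac12-\eps$ for all $\lam$.
\end{enumerate}
For fixed $\rho>0$ and $1\le c<1+1/\rho$, it is NP-hard to approximate the optimal value of \eqref{eq:code} within a factor $c$, or to find a code within that factor of optimal. For $\rho=0$ the same holds for every constant $c\ge1$. These statements hold both for finitely supported measures and for positive histograms.
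\end{theorem}

Thus the assumptions under which exact coding is a linear program do not help once the constraint is replaced by a penalty. The gap between (i) and (ii) also holds for all $\tau$-approximate barycenters, with $\tau$ inverse polynomial in the input size. It therefore does not depend on computing barycenters exactly.

\textbf{$\Reg$ Alone Does Not Guarantee Sparsity:} The next result is unconditional. It shows that \eqref{eq:maurey} has no analogue in the plane, even with $1/k$ replaced by any constant below one. It is proved, together with Theorem \ref{thm:learn}, in Appendix \ref{app:dense}.

\begin{theorem}\label{thm:dense}
Let $d\ge2$, $m\ge2$ and $\eps>0$. There are a dictionary $\D$ of $m$ positive histograms and a barycenter $\mu$ of $\D$ such that $|W_2^2(\D_j,\mu)-\frac12|\le\eps$ for all $j$, and
\[
W_2^2(\bary(\D,\lam),\mu)\ge\frac12\left(1-\frac{\|\lam\|_0^2}{(m-1)^2}\right)-\eps\qquad\text{for all }\lam\in\Delta^m .
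\]
\end{theorem}

\begin{definition}
For $\rho>0$, the \emph{price of $k$-sparsity} in dimension $d$ is
\[
\Gamma_d(k,\rho):=\sup_{\D,\mu}\ \frac{\inf_{\|\lam\|_0\le k}\F_\rho(\D,\lam,\mu)}{\inf_{\lam}\F_\rho(\D,\lam,\mu)},
\]
where $\D$ ranges over finite dictionaries in $\Pb(\R^d)$ and $\mu\in\Pb(\R^d)$ is not an atom of $\D$.
\end{definition}

\begin{corollary}
For all $k\ge1$ and $\rho>0$,
\[
\Gamma_1(k,\rho)=1+\frac1{k\rho},\qquad\Gamma_d(k,\rho)=1+\frac1\rho\quad(d\ge2).
\]
\end{corollary}

\begin{proof}
For $d\ge2$, combine \eqref{eq:sandwich} with Theorem \ref{thm:dense}, letting $m\to\infty$ and $\eps\to0$. For $d=1$, the upper bound follows from \eqref{eq:maurey}, since sampling preserves $\Reg$ in expectation. For the lower bound, let $\mu$ be uniform on $[0,1]$ and let $\D_j$ have quantile function $s+\sin(\pi js)/(\pi m)$. By orthogonality $\F_\rho=\kappa(|\lam|^2+\rho)$, so the ratio is $(1/k+\rho)/(1/m+\rho)$ for $m\ge k$. Let $m\to\infty$.
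\end{proof}

\textbf{Learning the Dictionary Does Not Help:} One might hope that a learner would never choose such atoms. However, the regularizer itself can force it to.

\begin{theorem}\label{thm:learn}
Fix $d\ge2$, $\rho>0$, $1\le c<1+1/\rho$ and $\eps>0$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate the value of \eqref{eq:learn} within a factor $c$. This holds even when a $(1+\eps)$-optimal Wasserstein $K$-means solution is supplied with the input.
\item[(b)] For every $k$ there is an instance of \eqref{eq:learn} whose value increases by a factor greater than $c$ when all codes are required to be $k$-sparse.
\end{enumerate}
The data may be taken to be finitely supported measures or positive histograms.
\end{theorem}

\textbf{$\Reg$ Controls Sparsity Under Density Bounds:} The histograms above are positive, but their contrast grows with the size of the instance. When it stays bounded, the regularizer recovers the role it has in \eqref{eq:maurey}. The following theorem assumes nothing about the data, the barycenter or the transport maps. It is proved in Appendix \ref{app:sparse}.

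\begin{theorem}\label{thm:sparse}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, and let $0<a\le b$. There is a constant $C=C(d,\Omega,a,b)$ with the following property. Suppose every atom belongs to $\Pb(\Omega)$ and has a density with values in $[a,b]$ on $\Omega$. Let $\lam\in\Delta^m$, and let $\hat\lam$ be the empirical distribution of $k$ independent draws from $\lam$. Then for every $\mu\in\Pb(\R^d)$,
\[
\E\,W_2^2\big(\bary(\D,\hat\lam),\bary(\D,\lam)\big)\le\frac{C}{\sqrt k}\,\Reg(\D,\lam,\mu).
\]
\end{theorem}

An upper bound on the densities alone is not enough for a bound of this form; see Appendix \ref{app:lower}.

\begin{corollary}\label{cor:sparse}
For such a dictionary, any $\mu$, any $\rho>0$ and any $k\ge1$, some code $\w$ with entries in $\frac1k\mathbb Z$ satisfies
\[
\F_\rho(\D,\w,\mu)\le\big(1+\sqrt{C/\rho}\;k^{-1/4}\big)^2\inf_\lam\F_\rho(\D,\lam,\mu).
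\]
In particular, for $\eps\in(0,1]$ there is a $(1+\eps)$-optimal code with $O(1+\rho^{-2}\eps^{-4})$ atoms.
\end{corollary}

\begin{proof}
Fix $\lam$, and write $e=W_2(\bary(\D,\lam),\mu)$, $\Reg=\Reg(\D,\lam,\mu)$ and $x=(C\Reg)^{1/2}k^{-1/4}$. Theorem \ref{thm:sparse} and Minkowski's inequality give
\[
\E\,\F_\rho(\D,\hat\lam,\mu)\le(e+x)^2+\rho\Reg\le\big(\F_\rho(\D,\lam,\mu)^{1/2}+x\big)^2.
\]
Now use $\Reg\le\F_\rho(\D,\lam,\mu)/\rho$, and let $\w$ be the best of the finitely many codes with entries in $\frac1k\mathbb Z$.
\end{proof}

\section{Proposed Algorithm}

Corollary \ref{cor:sparse} leaves at most $m^k$ candidate codes. Algorithm \ref{alg} enumerates them, as \citet{barman} does in the linear setting.

\begin{algorithm}
\caption{Geometric Sparse Coding by Enumeration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\D$ and $\mu$ on $[-1,1]^d$, sparsity $k$, mesh $\tau$
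\State Round the atoms and $\mu$ to the nearest points of a grid of mesh $\tau$, obtaining $\D^\tau$, $\mu^\tau$
\For{each $\w\in\Delta^m$ with entries in $\frac1k\mathbb Z$}
\State $\nu_\w\gets\bary(\D^\tau,\w)$ \Comment{At most $k$ atoms are involved}
\State $\ell(\w)\gets W_2^2(\nu_\w,\mu^\tau)+\rho\,\Reg(\D^\tau,\w,\mu^\tau)$
\EndFor
\State \textbf{Output:} a minimizer of $\ell$
\end{algorithmic}
\end{algorithm}

\paragraph{Runtime Complexity:} Each $\nu_\w$ is obtained from a multi-marginal linear program with $O(1/\tau)^{dk}$ variables \citep{anderes}. For fixed $d$ and $k$, the algorithm therefore takes time polynomial in the input length and $1/\tau$.

\begin{corollary}\label{cor:alg}
Fix $d$, $0<a\le b$, $\rho>0$ and $\eps\in(0,1]$. Suppose the atoms are histograms with values in $[a,b]$, the target is a histogram or a finitely supported measure on $[-1,1]^d$, and a number $0<\kappa_0\le\min_jW_2^2(\D_j,\mu)$ is given. For suitable $k$ and $\tau$, Algorithm \ref{alg} returns a $(1+\eps)$-optimal code in time polynomial in the input length and $1/\kappa_0$.
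\end{corollary}

\begin{proof}
Choose a constant $k$ for which the factor in Corollary \ref{cor:sparse} is at most $1+\eps/2$. Rounding changes squared distances in the cube by $O(\tau)$, so $\nu_\w$ is an $O(\tau)$-approximate barycenter of $\D$. By Lemma \ref{lem:variance} in Appendix \ref{app:sparse}, applied with $\sigma=\alpha$, it is within $O(\tau^{1/4})$ of $\bary(\D,\w)$. Hence $|\ell(\w)-\F_\rho(\D,\w,\mu)|=O(\tau^{1/4})$. Take $\tau$ to be a small constant multiple of $\kappa_0^4$, so that this error is at most $\eps\rho\kappa_0/4$. By \eqref{eq:sandwich}, minimizing $\ell$ instead of $\F_\rho$ then loses at most $\eps/2$ times the optimal value.
\end{proof}

The instances of Theorem \ref{thm:hard} have $\kappa\approx1/2$, so what separates that theorem from Corollary \ref{cor:alg} is the density bounds. The relative form of Theorem \ref{thm:sparse} is essential here. With an additive bound, the exponent $k$ would grow like a power of $1/\kappa_0$.

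\section{Conclusion}

In dimension two and higher, the nearest atom gives the best constant-factor guarantee for geometric sparse coding that is available to sparse codes or, unless $\mathrm P=\mathrm{NP}$, to efficient algorithms. In particular, no variant of matching pursuit and no efficiently computable closed form can solve the general problem. Two-sided density bounds on the atoms restore both sparsity and approximability of the coding step. This suggests imposing such bounds when a dictionary is learned.

\textbf{Future Work:} We do not know whether the rate $k^{-1/2}$ in Theorem \ref{thm:sparse} is optimal when the $k$ atoms and their weights may be chosen freely. Algorithm \ref{alg} is of theoretical interest only, and a greedy method with the same guarantee would be valuable. Theorem \ref{thm:learn} uses $\rho>0$, so it leaves open the approximability of unregularized WDL, as well as that of learning under density constraints.

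\newpage
\appendix

\section{Precise Statement and Proof of Proposition \ref{prop:gadget}}\label{app:gadget}

Let $1/\eps\ge10$ be an integer, and let $\A\in\mathbb Z^{N\times n}$ have entries bounded in absolute value by an integer $M\ge1$. Set
\[
h=\frac\eps N,\qquad x_i=1-ih,\qquad\delta=\frac{\eps h^2}{16M},\qquad\tau=\frac{\eps^3\delta}{12}.
\]
Let $\D_0$ be uniform on $\{\pm(0,1)\}$ and let $\mu$ be uniform on $\{\pm(\frac12,\frac12)\}$. For $1\le j\le n$, let $\D_j$ be uniform on the $2N$ points
\[
\pm(x_i,\delta A_{ij}),\qquad1\le i\le N.
\]
If $d>2$, the remaining coordinates are zero.

\begin{precise}
Let $\D'_0,\dots,\D'_n,\mu'\in\Pb(\R^d)$ be within $W_2$ distance $\tau$ of $\D_0,\dots,\D_n,\mu$, respectively. Let $t\in[0,1]$ and $\w\in\Delta^n$, and let $\nu$ be a $\tau$-approximate barycenter of $\D'$ with weights $\lam=(1-t,t\w)$. Then
\begin{enumerate}
\item[(a)] $|W_2^2(\D'_j,\mu')-\frac12|\le20\eps$ for all $j$;
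\item[(b)] $W_2^2(\nu,\mu')\ge\frac12(1-p(\w)^2)-20\eps$;
\item[(c)] if $t=\frac12$, then $W_2^2(\nu,\mu')\le1-p_+(\w)+20\eps$.
\end{enumerate}
\end{precise}

The primed measures can be taken to be positive histograms. Spread each point mass over a cell of a grid of mesh at most $\tau/(2\sqrt d)$, and then mix in the uniform distribution on the cube with weight $\tau^2/(16d)$. Each operation moves a measure by at most $\tau/2$. For fixed $d$ and $\eps$, the result has size polynomial in $N$, $n$ and $M$.

\begin{proof}
Each $\D_j$ is within $2\eps$ of the uniform measure on $\{\pm(1,0)\}$ or on $\{\pm(0,1)\}$. Both are at squared distance $1/2$ from $\mu$, which gives (a).

\emph{Step 1: removing the perturbation.} Let $V$ and $V'$ be the barycenter objectives of $\D$ and $\D'$ with weights $\lam$. By Minkowski's inequality $|\sqrt V-\sqrt{V'}|\le\tau$. Testing with the point mass at the origin gives $\min V\le2$. It follows that $V'(\nu)\le\min V+5\tau$, and then that
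\[
V(\nu)\le\min V+12\tau=\min V+\eps^3\delta .
\]

\emph{Step 2: comparison with the aligned coupling.} Let $Z\sim\nu$ and $Y_j\sim\D_j$ be coupled so that every pair $(Z,Y_j)$ is optimal. Put $\bar Y=\sum_j\lambda_jY_j$ and $S=\sum_j\lambda_j\E|Y_j|^2$. Then
\[
V(\nu)=\E|Z-\bar Y|^2+S-\E|\bar Y|^2 .
\]
If $\bar Y^*$ is the weighted mean under any coupling of the atoms, its law shows that $\min V\le S-\E|\bar Y^*|^2$. Therefore
\begin{equation}\label{eq:gap}
\E|Z-\bar Y|^2+\E|\bar Y^*|^2-\E|\bar Y|^2\le\eps^3\delta .
\end{equation}
Taking $\bar Y^*=\bar Y$ gives $\E|Z-\bar Y|^2\le\eps^2$.

Write $Y_0=(0,\sigma)$ and $Y_j=(X_j,\delta f_j(X_j))$ for $j\ge1$, where $f_j(\pm x_i)=\pm A_{ij}$. Define
\[
f=\sum_jw_jf_j,\qquad\bar X=\sum_jw_jX_j,\qquad\bar f=\sum_jw_jf_j(X_j),
\]
so that $f(\pm x_i)=\pm(\A\w)_i$ and $\bar Y=(t\bar X,\ t\delta\bar f+(1-t)\sigma)$. Draw $J,J'\sim\w$ independently of each other and of everything else. Put $X=X_J$, which is uniform on $\{\pm x_i\}$, and $q=\PP(X_J\ne X_{J'})$. Distinct values of $X$ differ by at least $h$, and $|f_j|\le M$. Hence
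\[
\E\bar X^2=\E X^2-\tfrac12\E(X_J-X_{J'})^2\le\E X^2-\tfrac12h^2q,\qquad\E|\bar f-f(X)|\le2Mq .
\]
Both $t\delta\bar f+(1-t)\sigma$ and $t\delta f(X)+(1-t)\sigma$ lie in $[-1,1]$, so
\[
\E|\bar Y|^2\le t^2\E X^2-\tfrac12t^2h^2q+\E\big(t\delta f(X)+(1-t)\sigma\big)^2+4t\delta Mq .
\]
Now define $\bar Y^*$ by the coupling in which all $X_j$ equal $X$ and the second coordinate of $Y_0$ is $\sgn f(X)$, or $\sgn X$ if $f(X)=0$. This sign is an odd function of $X$, so it is uniform on $\{\pm1\}$, as required. Expanding the squares in \eqref{eq:gap} and using $4\delta M=\eps h^2/4$, we obtain
\[
th^2\Big(\frac t2-\frac\eps4\Big)q+2t(1-t)\delta\,\E\big[|f(X)|-\sigma f(X)\big]\le\eps^3\delta .
\]
Both terms are nonnegative when $t\ge\eps$. Consequently,
\begin{equation}\label{eq:small}
q\le\eps^2\quad\text{if }t\ge\eps,\qquad\PP\big(\sigma f(X)\le-1\big)\le\eps^2\quad\text{if }\eps\le t\le1-\eps .
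\end{equation}

\emph{Step 3: reduction to four points.} Let $\nu^\circ$ be the law of $Z^\circ=(t\sgn X,(1-t)\sigma)$. Since $\E(\bar X-X)^2\le4q$, we have $t\|\bar X-X\|_{L^2}\le2\eps$, both when $t<\eps$ and when $t\ge\eps$. Also $|X-\sgn X|\le\eps$ and $|\delta\bar f|\le\eps$. Thus $W_2(\nu,\nu^\circ)\le5\eps$.

Let $\theta=\PP(\sigma=\sgn X)$ and $s=|2t-1|$. Both signs are uniform, so $\nu^\circ$ is symmetric about the origin. Sending each point to a nearest point of $\{\pm(\frac12,\frac12)\}$, with ties broken symmetrically, is therefore an optimal transport to $\mu$. Its cost is $\E|Z^\circ|^2+\frac12-\E|Z^\circ_1+Z^\circ_2|$, that is,
\begin{equation}\label{eq:four}
W_2^2(\nu^\circ,\mu)=(1-\theta)(1-s)+\frac{s^2}2=\frac{1-\theta^2}2+\frac{(s-1+\theta)^2}2 .
\end{equation}
This is at most $1$, so $|W_2^2(\nu,\mu')-W_2^2(\nu^\circ,\mu)|\le6\eps(2+6\eps)\le16\eps$.

If $t\notin[\eps,1-\eps]$, then \eqref{eq:four} is at least $s^2/2\ge\frac12-2\eps$, and (b) follows. Otherwise, condition on $|X|=x_i$. The product $\sigma f(X)$ equals $(\A\w)_i$ when $\sigma=\sgn X$, and equals $-(\A\w)_i$ when $\sigma\ne\sgn X$. So \eqref{eq:small} gives
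\[
p_+(\w)-\eps^2\le\theta\le p(\w)+\eps^2 .
\]
The second expression in \eqref{eq:four} now gives (b), and the first, with $s=0$, gives (c).
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We use the following standard form of the hardness of Label Cover \citep{arora,raz,feige}. An instance consists of a bipartite graph with sides $U$ and $V$, in which all vertices of $U$ have the same degree, together with a finite alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\ell:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. For every $\zeta>0$ there is a fixed $\Sigma$ for which it is NP-hard to decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\zeta$ of them.

The sharp constant requires a gap of $1-\eps$ versus $\eps$ for linear inequalities. Nonnegativity of the variables makes this possible. Testing many neighbors of one vertex is a standard device, used for example by \citet{feige} and \citet{feldman}.

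\begin{lemma}\label{lem:lc}
Fix an integer $1/\eps\ge10$. Given an integer matrix $\A$ with distinct columns and entries written in unary, it is NP-hard to distinguish the case that $p_+(\w)\ge1-\eps$ for some code $\w$ from the case that $p(\w)\le\eps$ for all codes $\w$.
\end{lemma}

\begin{proof}
Choose an integer $s$ with $(1-\eps)^s\le\eps/3$, an integer $r\ge3s/\eps$, and $\zeta=\eps/(3r^2)$. Given a Label Cover instance, introduce a variable $w_{v,a}$ for each $(v,a)\in V\times\Sigma$.

Pick $u\in U$ uniformly, and pick edges $e_l=(u,v_l)$, $0\le l\le r$, independently and uniformly among the edges at $u$. Pick $S\subset\Sigma$ by including each symbol independently with probability $\eps$. These choices determine the linear form
\[
L(\w)=2|V|\Bigg[\sum_{a}w_{v_0,a}-|\Sigma|\sum_{l=1}^r\ \sum_{a:\,\pi_{e_l}(a)\in S}w_{v_l,a}\Bigg]-\sum_{v,a}w_{v,a}.
\]
The last sum equals $1$ on the simplex. The experiment can be realized with polynomially many equally likely outcomes, and we let $\A$ have one row for each. Its entries are integers of size $O(|V|)$. Deleting repeated columns does not change the set of attainable vectors $\A\w$, so we do this at the end.

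Suppose $\ell$ satisfies all edges. Put $w_{v,\ell(v)}=1/|V|$ for each $v$, and set the other variables to zero. If $\ell(u)\notin S$, then $L(\w)=1$. Hence $p_+(\w)\ge1-\eps$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $\w$ be any code. Let $g(v)=\max_aw_{v,a}$, attained at $\ell(v)$. Put
\[
b_l=\pi_{e_l}(\ell(v_l)),\qquad I=\{1\le l\le r:g(v_l)\ge g(v_0)\}.
\]
If $b_l\in S$ for some $l\in I$, then the bracket is at most $|\Sigma|g(v_0)-|\Sigma|g(v_l)\le0$, so $L(\w)\le-1$. We show that this happens with probability at least $1-\eps$.

Among any $r+1$ numbers, at most $s$ have fewer than $s$ others that are at least as large. Since $v_0,\dots,v_r$ are exchangeable, $\PP(|I|<s)\le s/(r+1)\le\eps/3$.

Next, label each $u\in U$ by $\pi_e(\ell(v))$ for a random edge $e=(u,v)$. The expected fraction of satisfied edges is $\PP(b_1=b_2)$, which is therefore at most $\zeta$. So $b_1,\dots,b_r$ are distinct except with probability at most $r^2\zeta=\eps/3$.

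Finally, if these labels are distinct and $|I|\ge s$, then $S$ misses $\{b_l:l\in I\}$ with probability at most $(1-\eps)^s\le\eps/3$. Altogether $p(\w)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Apply Proposition \ref{prop:gadget} to the matrix of Lemma \ref{lem:lc}, using either the finitely supported measures or their histogram approximations. In the first case of the lemma, some code has squared reconstruction error at most $21\eps$. In the second, every code has squared reconstruction error at least $\frac12-21\eps$. Starting from a smaller $\eps$ gives the first assertion.

By part (a) of the proposition, in the two cases the optimal value of \eqref{eq:code} is, respectively,
\[
\text{at most }\ \frac\rho2+21(1+\rho)\eps,\qquad\text{at least }\ \frac{1+\rho}2-21(1+\rho)\eps .
\]
As $\eps\to0$, the ratio of these bounds tends to $1+1/\rho$, or to infinity if $\rho=0$. Fix $\eps$ so that it exceeds $c$. This proves the hardness of approximating the value.

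In the first case, a code $(1-t,t\w)$ within a factor $c$ of optimal has objective below the second bound. Parts (a) and (b) then force $p(\w)>\eps$. This inequality can be checked directly and is impossible in the second case. So finding such a code is NP-hard as well.
\end{proof}

\section{Proofs of Theorems \ref{thm:dense} and \ref{thm:learn}}\label{app:dense}

In this appendix $\eps$ is the parameter of Appendix \ref{app:gadget}. It is chosen at the end, sufficiently small in terms of the parameters of each theorem.

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Let $N=n=m-1$ and
\begin{equation}\label{eq:A}
\A=2n\mathbf I-\mathbf 1\mathbf 1^T,\qquad\text{so that}\qquad(\A\w)_i=2nw_i-1 .
\end{equation}
The uniform vector $\w^\circ$ has $p_+(\w^\circ)=1$, while $p(\w)\le\|\w\|_0/n$ for every $\w$. Take the histogram dictionary $\D'$, and take as target $\mu^\circ=\bary(\D',(\frac12,\frac12\w^\circ))$. Part (c) of Proposition \ref{prop:gadget}, with $\mu'=\mu$, gives $W_2^2(\mu^\circ,\mu)\le20\eps$. All the measures involved are supported in the cube, so (a) and (b) hold for $\mu^\circ$ with errors $O(\sqrt\eps)$. Every code can be written as $\lam=(1-t,t\w)$ with $\|\w\|_0\le\|\lam\|_0$, and the result follows.
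\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $\A$ have distinct columns. For $j\ne j'$, some point of $\D_j$ is at distance at least $\delta$ from the support of $\D_{j'}$. Setting $\xi=\tau/(2N)$, we get
\[
W_2(\D_j,\D_{j'})\ge\delta/\sqrt{2N}>4\xi .
\]
Let $\tilde\D_j$ and $\tilde\mu$ be either $\D_j$ and $\mu$ themselves, or positive histograms within distance $\xi$ of them. Take $m=n+1$. The data consist of $\tilde\mu$ and of $\lceil(1+1/\rho)\xi^{-2}\rceil$ copies of each $\tilde\D_j$. This instance has polynomial size.

With the dictionary $\tilde\D$, the copies are coded at no cost. So the value of \eqref{eq:learn} is at most
\begin{equation}\label{eq:up}
1-\max_\w p_+(\w)+\frac\rho2+20(1+\rho)\eps .
\end{equation}

Now let $\D'$ be any dictionary of $m$ atoms. Its $K$-means cost is $\sum_i\min_jW_2^2(\D'_j,\mu_i)$. If this cost exceeds $1+1/\rho$, then the learning objective exceeds $1+\rho$, by \eqref{eq:sandwich}. Otherwise each $\tilde\D_j$ is within $\xi$ of an atom of $\D'$, and so each $\D_j$ is within $2\xi$ of one. By the separation above, these $m$ atoms are distinct. After relabeling, $W_2(\D'_j,\D_j)\le\tau$ for all $j$, and Proposition \ref{prop:gadget} applies. If $\tilde\mu$ is coded by $(1-t,t\w)$, its contribution alone is at least
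\begin{equation}\label{eq:down}
\frac{1-p(\w)^2}2+\frac\rho2-20(1+\rho)\eps .
\end{equation}
The same two cases show that every dictionary has $K$-means cost at least $\frac12-20\eps$. The cost of $\tilde\D$ is at most $\frac12+20\eps$, so it is a near-optimal $K$-means solution that can be supplied with the input.

For (a), compare \eqref{eq:up} and \eqref{eq:down} in the two cases of Lemma \ref{lem:lc}. For (b), compare them for the matrix \eqref{eq:A} with $n\ge k/\eps$. In both comparisons the ratio tends to $1+1/\rho$ as $\eps\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Throughout, $C$ denotes constants depending only on $d,\Omega,a,b$. Call $D\in\Pb(\Omega)$ \emph{regular} if it has a density with values in $[a,b]$ on $\Omega$. Barycenters of measures on $\Omega$ are supported in $\Omega$, as one sees by projecting onto $\Omega$.

Call a convex function $v:\R^d\to\R$ \emph{admissible} if all its subgradients lie in $\Omega$. This holds whenever $v(x)=\max_{z\in\Omega}(x\cdot z-g(z))$ with $g$ continuous. By Kantorovich duality, for any $\alpha,\beta\in\Pb(\Omega)$ there is an admissible $v$ such that an optimal plan from $\alpha$ to $\beta$ is concentrated on the graph of $\partial v$ \citep[Chapter 2]{villani}. We call any such $v$ a \emph{potential from $\alpha$ to $\beta$}, and write $v^*$ for its Legendre transform.

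\subsection{A Local Scale for Optimal Transport}

The first lemma bounds all displacements by a slowly varying function with controlled $L^2$ norm. The use of monotonicity to bound displacements is familiar from $L^\infty$ estimates in optimal transport \citep{bouchitte}.

\begin{lemma}\label{lem:scale}
Let $v$ be admissible. Let $Y,P,Q$ be random points of $\Omega$ such that the law of $Y$ is regular and $Q\in\partial v(P)$ almost surely. There is a bounded $1$-Lipschitz function $r:\R^d\to[0,\infty)$ such that
\[
\int_{\R^d}r^2\,dx\le C\,\E\big[|P-Y|^2+|Q-Y|^2\big]
\]
and
\begin{equation}\label{eq:major}
|p-x|\le\max\{r(x),16\dist(x,\Omega)\}\qquad\text{for all }x\in\R^d,\ p\in\partial v(x).
\end{equation}
\end{lemma}

\begin{proof}
Call a pair $(x,p)$ with $p\in\partial v(x)$ \emph{long} if $L:=|p-x|>16\dist(x,\Omega)$. Since $p\in\Omega$, long pairs have $L\le2\diam\Omega$. Define
\[
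r(z)=\sup_{(x,p)\text{ long}}\big(|p-x|-|z-x|\big)_+,
\]
with $r=0$ if there are no long pairs. This function is bounded and $1$-Lipschitz, and it satisfies \eqref{eq:major}.

Define $H\ge0$ by $H(y)^2=\E[|P-Y|^2+|Q-Y|^2\mid Y=y]$ on $\Omega$, and $H=0$ elsewhere. Fix a long pair and put $o=(x+p)/2$. Let $c\in\Omega$ be the midpoint of $p$ and the projection of $x$ onto $\Omega$, so that $|c-o|\le L/32$. Suppose that $|Y-c|\le L/32$ and that $|P-Y|,|Q-Y|\le L/16$. Then $P$ and $Q$ are within $L/8$ of $o$, and
\[
(P-x)\cdot(Q-p)\le-\frac{L^2}4+\frac{L^2}8+\frac{L^2}{64}<0 .
\]
This contradicts the monotonicity of $\partial v$. Hence $H\ge L/16$ almost everywhere on $\Omega\cap B(c,L/32)$.

By convexity, that set has volume at least $(L/(32\diam\Omega))^d|\Omega|$. It is contained in $B(z,2L)$ whenever $|z-x|<L$. At such $z$, the Hardy--Littlewood maximal function therefore satisfies $\mathcal MH(z)\ge L/C$. It follows that $r\le C\,\mathcal MH$ everywhere. The $L^2$ maximal inequality and the bound $\int H^2\,dx\le a^{-1}\E H(Y)^2$ finish the proof.
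\end{proof}

\subsection{A Relative Variance Inequality}

The next lemma is the main estimate. Integrated bounds on the oscillation of convex gradients at a fixed scale are a known tool for proving stability \citep{cdm25,merigot}. We use them at the variable scale $r$, which makes the resulting inequality homogeneous in the distances.

\begin{lemma}\label{lem:key}
Let $D$ be regular and $\alpha,\beta,\sigma\in\Pb(\Omega)$. Let $u$ be a potential from $D$ to $\alpha$ with $u^*$ continuous on $\Omega$. Define
\begin{align*}
G&=\tfrac12W_2^2(D,\beta)-\tfrac12W_2^2(D,\alpha)-\int\big(\tfrac12|z|^2-u^*(z)\big)\,d(\beta-\alpha)(z),\\
S&=W_2^2(D,\alpha)+W_2^2(D,\beta)+W_2^2(D,\sigma).
\end{align*}
Then $G\ge0$ and $|W_2^2(\sigma,\beta)-W_2^2(\sigma,\alpha)|\le C\sqrt{GS}$.
\end{lemma}

\begin{proof}
Let $u'$, $v$ and $v'$ be potentials from $D$ to $\beta$, from $\alpha$ to $\sigma$, and from $\beta$ to $\sigma$. The optimal maps from $D$ to $\alpha$ and $\beta$ are $T=\nabla u$ and $T'=\nabla u'$. Expanding the squared distances and using $u(y)+u^*(Ty)=y\cdot Ty$ gives
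\[
G=\int g\,dD,\qquad g(y):=u(y)+u^*(T'y)-y\cdot T'y\ge0 .
\]

Let $Y\sim D$, and choose $Q,Q'\sim\sigma$ so that $Q\in\partial v(TY)$ and $Q'\in\partial v'(T'Y)$, by gluing optimal plans. The triangle inequality bounds $\E|Q-Y|^2$ and $\E|Q'-Y|^2$ by $CS$. Apply Lemma \ref{lem:scale} to $u,u',v,v'$ with the respective pairs
\[
(Y,TY),\qquad(Y,T'Y),\qquad(TY,Q),\qquad(T'Y,Q'),
\]
and let $r$ be the maximum of the four resulting functions. Then $r$ is bounded and $1$-Lipschitz, $\int r^2\,dx\le CS$, and \eqref{eq:major} holds for all four potentials.

\emph{Step 1: a weighted $L^1$ bound.} Put $f=\frac12|\cdot|^2-v$ and $f'=\frac12|\cdot|^2-v'$. Kantorovich duality gives
\[
\int f\,d(\beta-\alpha)\le\tfrac12W_2^2(\sigma,\beta)-\tfrac12W_2^2(\sigma,\alpha)\le\int f'\,d(\beta-\alpha).
\]
For almost every $y\in\Omega$, both $Ty$ and $T'y$ lie in the convex set $\Omega\cap\overline B(y,r(y))$. On this set $r\le2r(y)$, so $f$ and $f'$ are $2r(y)$-Lipschitz there, by \eqref{eq:major}. Therefore
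\begin{equation}\label{eq:step1}
|W_2^2(\sigma,\beta)-W_2^2(\sigma,\alpha)|\le4\int r\,|T'-T|\,dD .
\end{equation}

\emph{Step 2: comparison with $G$.} At points where $u$ is differentiable, set
\[
\omega(y,s)=\max_{|e|\le s}\big[u(y+e)-u(y)-e\cdot\nabla u(y)\big].
\]
For every $e\in\R^d$ we have $u^*(T'y)\ge(y+e)\cdot T'y-u(y+e)$, and hence
\[
g(y)\ge e\cdot(T'y-Ty)-\omega(y,|e|).
\]
Fix $t\in(0,1]$ and take $e$ of length $tr(y)$ in the direction of $T'y-Ty$. Integration gives
\begin{equation}\label{eq:step2}
t\int r\,|T'-T|\,dD\le G+b\int_\Omega\omega(y,tr(y))\,dy .
\end{equation}

\emph{Step 3: the last integral is at most $Ct^2S$.} The integrand vanishes where $r=0$. By Vitali's covering lemma, $\Omega\cap\{r>0\}$ is covered by countably many balls $B(y_l,r_l)$, with $y_l\in\Omega$ and $r_l=r(y_l)>0$, such that the balls $B(y_l,r_l/5)$ are disjoint.

Fix $l$ and put $s=2\sqrt d\,tr_l$. On $B(y_l,r_l)$ we have $r\le2r_l$. The ball of radius $2tr_l$ about the origin lies in the convex hull of the points $\pm se_i$, where $e_1,\dots,e_d$ is the standard basis. The expression maximized in $\omega$ is convex and nonnegative in $e$, so it is bounded by the sum of its values at these points. Thus, for almost every $y\in B(y_l,r_l)$,
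\[
\omega(y,tr(y))\le\sum_{i=1}^d\big[u(y+se_i)+u(y-se_i)-2u(y)\big].
\]
Each summand is nonnegative everywhere, and we integrate it over the cube $y_l+[-r_l,r_l]^d$, along lines parallel to $e_i$. For a convex function $\phi$ on $\R$,
\[
\int_{x_0}^{x_1}\big[\phi(x+s)+\phi(x-s)-2\phi(x)\big]dx=\int_{-s}^s(s-|z|)\big[\phi'(x_1+z)-\phi'(x_0+z)\big]dz .
\]
All points involved are within $Cr_l$ of $y_l\in\Omega$. By \eqref{eq:major}, the subgradients of $u$ at these points are also within $Cr_l$ of $y_l$. Each line therefore contributes at most $Cs^2r_l$, and
\[
\int_{B(y_l,r_l)}\omega(y,tr(y))\,dy\le Ct^2r_l^{d+2}\le Ct^2\int_{B(y_l,r_l/5)}r^2\,dx .
\]
The last inequality uses $r\ge4r_l/5$ on the smaller ball. Summing over $l$ proves the claim.

Combining this with \eqref{eq:step1} and \eqref{eq:step2}, we get
\[
|W_2^2(\sigma,\beta)-W_2^2(\sigma,\alpha)|\le C\,(G/t+tS)\qquad\text{for all }t\in(0,1].
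\]
If $0<G\le S$, take $t=\sqrt{G/S}$. If $G=0$, let $t\to0$. If $G>S$, the triangle inequality bounds the left side by $2S\le2\sqrt{GS}$.
\end{proof}

\begin{lemma}\label{lem:variance}
Let all atoms be regular, let $\w\in\Delta^m$, and let $\alpha=\bary(\D,\w)$. For all $\beta,\sigma\in\Pb(\Omega)$,
\[
\big(W_2^2(\sigma,\beta)-W_2^2(\sigma,\alpha)\big)^2\le C\,\big(V_\w(\beta)-V_\w(\alpha)\big)\big(V_\w(\beta)+V_\w(\sigma)\big).
\]
\end{lemma}

\begin{proof}
Discard the atoms of zero weight. By \citet[Proposition 3.8]{agueh}, there are convex functions $\psi_j$ and a constant $c$ such that $\nabla\psi_j$ is the optimal map from $\D_j$ to $\alpha$, and
\begin{equation}\label{eq:ac}
\sum_jw_j\psi_j^*(z)\le\tfrac12|z|^2+c\quad\text{on }\R^d,\qquad\text{with equality $\alpha$-almost everywhere.}
\end{equation}
In particular, each $\psi_j^*$ is finite and hence continuous. Put $u_j(y)=\max_{z\in\Omega}(y\cdot z-\psi_j^*(z))$. For $\D_j$-almost every $y$ the maximum is attained at $\nabla\psi_j(y)$. So $u_j$ is a potential from $\D_j$ to $\alpha$, and $u_j^*=\psi_j^*$ on $\Omega$.

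Let $G_j$ and $S_j$ be the quantities of Lemma \ref{lem:key} for $\D_j$ and $u_j$. By \eqref{eq:ac} and the minimality of $\alpha$,
\[
\sum_jw_jG_j\le\tfrac12\big(V_\w(\beta)-V_\w(\alpha)\big),\qquad\sum_jw_jS_j\le2V_\w(\beta)+V_\w(\sigma).
\]
Average the conclusion of Lemma \ref{lem:key} with weights $w_j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Sampling the Atoms}

We finish with the replace-one argument of \citet{bousquet}, which \citet{cdm} also applied to barycenters.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\nu=\bary(\D,\lam)$ and $V^*=V_\lam(\nu)$. Since $\nu$ minimizes $V_\lam$, we have $V^*\le\Reg(\D,\lam,\mu)$.

Draw $J_0,J_1,\dots,J_k$ independently from $\lam$. Let $\w$ be the empirical distribution of $J_1,\dots,J_k$, and let $\w'$ be obtained from it by replacing $J_1$ with $J_0$. Write $\alpha=\bary(\D,\w)$, $\beta=\bary(\D,\w')$ and $c_j=W_2^2(\D_j,\cdot)$. Define
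\[
\Xi=c_{J_1}(\beta)-c_{J_1}(\alpha)+c_{J_0}(\alpha)-c_{J_0}(\beta).
\]
The minimality of $\alpha$ and $\beta$ gives
\[
0\le V_\w(\beta)-V_\w(\alpha)=V_{\w'}(\beta)-V_{\w'}(\alpha)+\Xi/k\le\Xi/k .
\]
Applying Lemma \ref{lem:variance} with $\sigma=\D_{J_0}$ and with $\sigma=\D_{J_1}$, we obtain
\[
\Xi^2\le C\,\frac\Xi k\,\Theta,\qquad\Theta:=V_\w(\beta)+V_\w(\D_{J_0})+V_\w(\D_{J_1}).
\]
Hence $\Xi\le C\Theta/k$.

To bound $\E\Theta$, use $V_\w(\sigma)\le2V_\w(\nu)+2W_2^2(\nu,\sigma)$ for each of its three terms, together with
\[
W_2^2(\nu,\beta)\le2V_{\w'}(\nu)+2V_{\w'}(\beta)\le4V_{\w'}(\nu).
\]
Each of $V_\w(\nu)$, $V_{\w'}(\nu)$, $c_{J_0}(\nu)$ and $c_{J_1}(\nu)$ has mean $V^*$. So $\E\Theta\le18V^*$, and $\E\Xi\le CV^*/k$.

Exchanging $J_0$ and $J_1$ exchanges $\alpha$ and $\beta$. Moreover, $\alpha$ is independent of $J_0$ and symmetric in $J_1,\dots,J_k$. Therefore
\[
\tfrac12\E\Xi=\E\big[c_{J_0}(\alpha)-c_{J_1}(\alpha)\big]=\E\big[V_\lam(\alpha)-V_\w(\alpha)\big]\ge\E V_\lam(\alpha)-V^*,
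\]
where the last step uses $V_\w(\alpha)\le V_\w(\nu)$. We conclude that $\E V_\lam(\alpha)-V^*\le CV^*/k$.

Finally, apply Lemma \ref{lem:variance} to the weights $\lam$ and their barycenter $\nu$, with competitor $\alpha$ and $\sigma=\nu$. This gives
\[
W_2^4(\nu,\alpha)\le C\big(V_\lam(\alpha)-V^*\big)\big(V_\lam(\alpha)+V^*\big).
\]
Taking square roots and using the Cauchy--Schwarz inequality, we get $\E W_2^2(\nu,\alpha)\le CV^*/\sqrt k$.
\end{proof}

\subsection{The Lower Density Bound Cannot Be Dropped}\label{app:lower}

Let $U$ be uniform on a translate of $[-1,1]^d$ at distance $3\sqrt d$ from that cube. Replace each atom and the target in Theorem \ref{thm:dense} by the mixture that gives it weight $\zeta$ and gives $U$ weight $1-\zeta$. For small $\zeta>0$, the new atoms have densities at most $1$ on a box that depends only on $d$. We claim that barycenters transform by the same mixture, and that squared distances are multiplied by $\zeta$. The ratio of the best $k$-term squared error to $\Reg$ is then unchanged, so it can be arbitrarily close to one.

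A barycenter is the law of $\sum_j\lambda_jY_j$ under a coupling of the atoms that minimizes $\E|Y_J-Y_{J'}|^2$, where $J,J'\sim\lam$ are independent. Let $q$ be the probability that $Y_J$ and $Y_{J'}$ lie in different cubes. For some $j_0$, the probability that $Y_J$ and $Y_{j_0}$ lie in different cubes is at most $q$.

For each $j$, the two ways in which $Y_j$ and $Y_{j_0}$ can lie in different cubes are equally likely. On each of these two events, resample $Y_j$ from its conditional law on the other. This preserves all marginals and puts all the variables in the same cube. It alters $Y_J$ or $Y_{J'}$ with probability at most $2q$, and on that event the new cost is at most $4d$. The event includes a set of probability $q$ on which the old cost was at least $9d$. The expected cost therefore falls by at least $dq$.

So an optimal coupling has $q=0$ and is optimal on each cube separately. This proves the claim for barycenters, and the case of two measures proves it for distances.

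\end{document}
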